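\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bbeta}{{\boldsymbol\beta}}
\newcommand{\vu}{{\boldsymbol u}}
\newcommand{\vq}{{\boldsymbol q}}
\newcommand{\ve}{{\boldsymbol e}}
\newcommand{\one}{\mathbf 1}
\numberwithin{equation}{section}

\begin{document}
\title{The Price of Making the Instance-Specific Rate\\ of the Add-$\lambda$ Estimator Observable, for $\lambda\le1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shang recently determined, up to constants, the expected Kullback-Leibler error of the Add-$\lambda$ estimator at every distribution on $p$ symbols. We show that a bound computed from the $N$ observations cannot in general attain this rate. For all $0<\lambda\le1$ and $2\le p\le e^N$, at fixed confidence, we determine up to constants the worst-case factor that such a bound must lose. The factor is bounded if and only if $\min\{\lambda,N/p\}\gtrsim1/\log p$. For the Laplace estimator with $p=\lfloor N^\iota\rfloor$ and $1<\iota<2$, it is of order $N^{\iota-1}/\log^2N$. When $\lambda p\ge1$, the lower bound holds for confidence balls centred at an arbitrary estimator.
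\end{abstract}

\section{Introduction}
This paper asks how much a sample from a discrete distribution reveals about the error made in estimating that distribution.

Let $N\ge1$ and $p\ge2$, and let $\Delta_p$ be the set of probability vectors on $\{1,\dots,p\}$. We observe independent draws $X_1,\dots,X_N$ from an unknown signal $\bbeta\in\Delta_p$, and $N_j$ counts the occurrences of symbol $j$. The Add-$\lambda$ estimator and its Kullback-Leibler (KL) risk are
\[
\widehat\beta_j=\frac{N_j+\lambda}{N+\lambda p},\qquad R(\bbeta)=\bE_\bbeta\KL(\bbeta\|\widehat\bbeta).
\]
We take $0<\lambda\le1$ throughout. This range contains the Laplace estimator ($\lambda=1$), the Krichevsky-Trofimov estimator ($\lambda=\frac12$), and the small values of $\lambda$ that suit sparse signals.

Shang \cite[Theorem 1]{Sha26} gave an explicit function $r^2=r^2(\bbeta,p,N,\lambda)$ such that $\frac1{14}r^2\le R(\bbeta)\le12r^2$ for all values of its arguments. As a function of the signal, this leaves only the constants to improve. However, $r^2$ depends on the unknown $\bbeta$, so it cannot be reported as an error bar in the way a minimax bound can. The natural strengthening would be an observable version of the theorem. We determine how far one can go in that direction:
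\begin{framed}
\noindent find the smallest $A$ for which some statistic $\widehat R$ satisfies, for every $\bbeta\in\Delta_p$,
\begin{equation}\label{eq:goal}
\bP_\bbeta\bigl(R(\bbeta)\le\widehat R\le A\,R(\bbeta)\bigr)\ge1-\delta.
\end{equation}
\end{framed}
\noindent We denote the infimum of such $A$ by $A_\delta(N,p,\lambda)$. Replacing $R$ by $r^2$ changes it by at most an absolute factor.

For the empirical distribution under total variation loss, Cohen, Kontorovich and Wolfer \cite{CKW20} obtained fully empirical bounds that are tight up to a constant factor and an additive $O(N^{-1/2})$. For KL loss, the sparsity-adaptive bounds of Mourtada \cite{Mou26} are upper bounds in terms of effective support sizes. The general method of \cite{FKMT26} for data-dependent quantities concerns bounded queries and additive error.

The closest earlier work is on tolerant testing, since for $p\ge N$ the Laplace risk is small only near the uniform distribution. The sample size $p/\log p$ is known to govern additive estimation of entropy \cite{VV11,WY16} and testing with constant KL tolerance \cite{DKW18}. Canonne, Jain, Kamath and Li \cite{CJKL22} found the trade-off between tolerance and sample size in total variation, up to a factor $\log p$. They left open both the removal of that factor and the case of other divergences. Their lower bound is the total variation counterpart of the term $\kappa$ below, at $\lambda=1$. Our upper and lower bounds for \eqref{eq:goal} have no logarithmic gap, and they capture the dependence on $\lambda$.

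\subsection{Notation}
Logarithms are natural. The relations $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide absolute constants, unless a dependence is indicated. Statistics and estimators may be randomized and may depend on $N,p,\lambda,\delta$. We write $\vu$ for the uniform distribution, $\ve_1$ for the point mass at $1$, and $|W|=\sum_jW_j$ for a nonnegative vector $W$. Finally, $D(a,b)=a\log(a/b)-a+b$, so that $\KL(\bbeta\|\vq)=\sum_jD(\beta_j,q_j)$.

\section{Main Results}
Define
\begin{equation}\label{eq:param}
\mu=\min\Bigl\{\lambda,\frac Np\Bigr\},\qquad \eta=\frac\mu\lambda,\qquad M=p\mu^2,\qquad K=\frac1{\mu\log(e+M)},\qquad \kappa=\frac{1+K}{\log(e+K)}.
\end{equation}
Note that $\mu\le\eta\le1\le\kappa$. Let
\begin{equation}\label{eq:Gamma}
\Gamma=\begin{cases}
\Bigl(1+\dfrac1{\lambda p}\Bigr)\log(e+K),&\lambda p<N,\\[10pt]
\dfrac1\eta\log\Bigl(1+\kappa\eta+\dfrac{\sqrt p}N\Bigr),&\lambda p\ge N.
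\end{cases}
\end{equation}
The lower bounds use one mild condition:
\begin{equation}\label{eq:H}
\text{if }1\le\lambda p<N,\text{ then }p\le e^N.
\end{equation}
Both theorems are proved in Appendix~\ref{app:main}.

\begin{Theorem}\label{thm:main}
Let $N\ge1$, $p\ge2$, $0<\lambda\le1$ and $0<\delta\le\frac14$. Then $A_\delta(N,p,\lambda)\lesssim_\delta\Gamma$. If \eqref{eq:H} holds, then also $A_\delta(N,p,\lambda)\gtrsim\Gamma$.
\end{Theorem}

One might hope to avoid the factor $\Gamma$ by bounding the realized error rather than its mean, by choosing the smoothing from the data, or by using another estimator altogether. When $\lambda p\ge1$, none of these helps.

\begin{Theorem}\label{thm:ball}
Let $N\ge1$, $p\ge2$ and $1/p\le\lambda\le1$, and assume \eqref{eq:H}. Suppose that an estimator $\widetilde\bbeta\in\Delta_p$, a statistic $U$ and a number $A\ge1$ satisfy
\begin{equation}\label{eq:ball}
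\bP_\bbeta\bigl(\KL(\bbeta\|\widetilde\bbeta)\le U\le A\,R(\bbeta)\bigr)\ge\tfrac23\qquad\text{for all }\bbeta\in\Delta_p,
\end{equation}
where $R$ is still the risk of the Add-$\lambda$ estimator. Then $A\gtrsim\Gamma$.
\end{Theorem}

The lower bounds use Paninski's perturbation of the uniform distribution \cite{Pan08}, and Poisson mixtures with matching moments \cite{VV11,WY16}. As in \cite{VV11}, our mixing measures sit on the roots of an explicit polynomial. The upper bound uses an unbiased estimator of a nonnegative entire function, which approximates $e^{-x}D(x,\mu)$ in \emph{relative} error for $x$ above the resolution limit of the sample. This is related to the Bessel-type smoothing of \cite{OSW16}.

\section{Comments}
We describe when the rate is observable, and then the size of the loss when it is not. The calculations for this section are in Appendix~\ref{app:examples}.

\subsection{When is the rate observable?}
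\begin{Corollary}\label{cor:threshold}
Fix $0<\delta\le\frac14$. Along any sequence of triples $(N,p,\lambda)$ with $0<\lambda\le1$ satisfying \eqref{eq:H}, the factor $A_\delta(N,p,\lambda)$ is bounded if and only if $\min\{\lambda,N/p\}\log p$ is bounded away from zero.
\end{Corollary}
The threshold compares two scales. The risk is sensitive to the expected counts $N\beta_j$ at scale $\mu$. The sample resolves the histogram of these expected counts only at scale $1/\log(e+M)$. The ratio of the second scale to the first is $K$. The remaining term $\sqrt p/N$ in \eqref{eq:Gamma} is the detection boundary around $\vu$, familiar from the theory of honest confidence sets \cite{Li89}. The term $1/(\lambda p)$ arises because a point mass cannot be reliably distinguished from a perturbation of size $1/N$.

\subsection{The Laplace and Krichevsky-Trofimov estimators}
\begin{Corollary}\label{cor:laplace}
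Fix $\iota>0$ and $0<\delta\le\frac14$. Let $\frac12\le\lambda\le1$ and $p=\lfloor N^\iota\rfloor$. For $N>N_0(\iota)$,
\[
A_\delta(N,p,\lambda)\asymp_{\iota,\delta}
\begin{cases}
1,&\iota\le1,\\
N^{\iota-1}/\log^2N,&1<\iota<2,\\
N,&\iota=2,\\
N^{\iota-1}\log N,&\iota>2.
\end{cases}
\]
\end{Corollary}
For $\iota>1$, ignoring the data and reporting $\sup_\bbeta R(\bbeta)$ achieves a factor of order $N^{\iota-1}\log N$. In the sense of \eqref{eq:goal}, the data therefore improve on the worst-case bound by a factor of order $\log^3N$ when $1<\iota<2$, and by at most a constant when $\iota>2$. In these regimes there are signals on which the estimator is far better than its worst case, but this cannot be verified from the sample.

\subsection{Other comments}
\paragraph{Zipf distributions.}
The factor $\Gamma$ is a worst case over signals, and need not be paid at each of them. Let $\beta_j\propto j^{-\alpha}$ with $\alpha>1$, let $p=\lfloor N^\iota\rfloor$ with $\iota>1/\alpha$, and take the oracle tuning $\lambda=N^{1/\alpha}/p$ of \cite[Corollary 2]{Sha26}. For large $N$ we have $\Gamma\asymp_{\alpha,\iota}\log N$. The statistic \eqref{eq:simple} below is a valid upper bound at every signal. At this Zipf signal it has order $N^{1/\alpha-1}\log N$, which is the sharp rate found in \cite{Sha26}.

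\paragraph{The assumptions.}
Condition \eqref{eq:H} is used once, to neglect the event that a symbol of probability at least $\frac12$ is never observed. We make no claim about $\lambda>1$.

\section{Summary}
For $0<\lambda\le1$ and under \eqref{eq:H}, the best observable version of the instance-specific rate of \cite{Sha26} loses a factor of order $\Gamma$. When $\lambda p\ge1$, changing the estimator does not reduce this loss. Two questions remain: the order of the factor for large $\lambda$, and its dependence on $\delta$.

\appendix
\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:ball}}\label{app:main}
Lemmas~\ref{lem:elem}, \ref{lem:priors} and \ref{lem:h} are stated and proved in Appendix~\ref{app:aux}. The elementary comparisons for $D$ in Lemma~\ref{lem:elem} are used throughout. We put
\[
\theta_j=N\beta_j,\qquad\tau=N/p,\qquad\Lambda=\log(e+1/\mu),\qquad\psi_b(x)=\frac{\log(e+x/b)}x.
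\]

\subsection{A normal form for the risk}
The bias-variance identity in \cite[Remark 1]{Sha26} and the two-sided variance bound in \cite[Lemma 1]{Sha26} give
\begin{equation}\label{eq:shang}
NR(\bbeta)\asymp\sum_{j=1}^p(d_j+v_j),\qquad d_j=D(\theta_j,m_j),\qquad m_j=\frac{\tau(\theta_j+\lambda)}{\tau+\lambda},
\end{equation}
where
\[
v_j=\frac{\theta_j^2(1-\beta_j)}{(\theta_j+\lambda)(\theta_j+\lambda+1)}+\theta_j(1-\beta_j)^N\log\Bigl(1+\frac{\theta_j}\lambda\Bigr).
\]
In \cite{Sha26} the second term of $v_j$ is absent when $\lambda=1$. It is then at most $\theta_j^2(1-\beta_j)e^{1-\theta_j}$, which is bounded by a constant times the first term, so we may keep it.

\begin{Lemma}\label{lem:form}
Let $G=\sum_j(1-\beta_j)^ND(\theta_j,\mu)$.
\begin{enumerate}
\item[(a)] If $\lambda p<N$, then $NR(\bbeta)\asymp\lambda p+\sum_j(1-\beta_j)\min\{\theta_j,1\}+G$.
\item[(b)] If $\lambda p\ge N$ and $\ell=\log(e+\lambda/\tau)$, then
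\[
NR(\bbeta)\asymp N\eta+\ell\sum_j\frac{(\theta_j-\tau)^2}{\theta_j+1}+G\qquad\text{and}\qquad R(\bbeta)\lesssim\eta+\KL(\bbeta\|\vu).
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
We drop the index $j$, and note that $\theta-m=\lambda(\theta-\tau)/(\tau+\lambda)$.

(a) Here $\mu=\lambda<\tau$ and $m\asymp\theta+\lambda$. Hence
\[
d\asymp\frac{\lambda^2(1-\theta/\tau)^2}{\theta+\lambda}\lesssim\lambda+\frac{\lambda^2\theta}{\tau^2},\qquad\text{so}\qquad\sum_jd_j\lesssim\lambda p.
\]
If $\theta\le\lambda/2$, then $d\gtrsim\lambda$. If $\theta>\lambda/2$, the first term of $v$ is of order $(1-\beta)\min\{\theta,1\}$, which is $\gtrsim\lambda$ when $\beta\le\frac12$. At most one coordinate has $\beta>\frac12$, so $NR\gtrsim\lambda p$. Thus $NR\asymp\sum_j(\lambda+v_j)$. Finally,
$\lambda+v\asymp\lambda+(1-\beta)\min\{\theta,1\}+(1-\beta)^ND(\theta,\lambda)$.

(b) Here $\mu=\tau\le\lambda$ and $m\asymp\tau(1+\theta/\lambda)$. Hence
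\[
d\asymp\frac{(\theta-\tau)^2}{\theta+\tau}\log\Bigl(e+\frac{\min\{\theta,\lambda\}}\tau\Bigr)\lesssim D(\theta,\tau).
\]
Put $t_1=\tau^2/\lambda$, $t_2=\ell(\theta-\tau)^2/(\theta+1)$ and $t_3=(1-\beta)^ND(\theta,\tau)$. Since $pt_1=N\eta$, the first claim follows from $d+v\asymp t_1+t_2+t_3$, which we now check.
\begin{itemize}
\item If $|\theta-\tau|\ge\tau/2$, then $d\gtrsim\tau\ge t_1$. Otherwise $\beta\le\frac34$ and $v\gtrsim t_1$.
\item If $\theta\ge\lambda$, then clearly $t_2\lesssim d$. If $\theta<\lambda$, the same follows from $\ell\le\psi_\tau(\lambda)\lesssim\psi_\tau(\theta+\tau)$.
\item If $\theta\le\lambda$, then $t_3\lesssim d$. Otherwise $\log(e+\theta/\tau)\le\ell+\log(1+\theta/\lambda)$ gives $t_3\lesssim d+v$.
\item If $\theta\le\frac12$, then $(1-\beta)^N\ge\frac12$ and $d\lesssim t_3$. Otherwise $d\lesssim t_2$.
\item If $\theta\le2\tau$, then $v\le2\theta^2/\lambda\le8t_1$. Otherwise the first term of $v$ is at most $\theta\lesssim d$, and the second is $\lesssim t_3$.
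\end{itemize}
The second claim follows because $t_2+t_3\lesssim D(\theta,\tau)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ball}}
Assume the hypotheses of Theorem~\ref{thm:ball}. We consider experiments of the following form. Draw a random $W\in[0,\infty)^p$ and set $\bbeta=W/|W|$, with $\bbeta=\vu$ if $W=0$. Given $W$, draw independent counts $Y_j\sim\Poi(W_j)$.

\begin{Lemma}\label{lem:reduction}
Suppose that two such experiments $\bP_0,\bP_1$ and two numbers $\rho_0,\rho_1>0$ satisfy:
\begin{enumerate}
\item[(i)] $\bP_b(|W|<200N)\le\frac1{50}$ for $b=0,1$;
\item[(ii)] the two laws of $Y$ are within total variation distance $\frac1{50}$;
\item[(iii)] $\bP_0(R(\bbeta)>\rho_0)\le\frac1{20}$;
\item[(iv)] $\bP_1(\KL(\bbeta\|\vq)<\rho_1)\le\frac1{20}$ for every estimator $\vq\in\Delta_p$ based on $Y$.
\end{enumerate}
Then $A\ge\rho_1/\rho_0$.
\end{Lemma}
\begin{proof}
List each symbol $j$ exactly $Y_j$ times, in uniformly random order. Apply $(\widetilde\bbeta,U)$ to the first $N$ entries, padding arbitrarily if $|Y|<N$. Given $W$, this input can be coupled with an i.i.d.\ sample from $\bbeta$ so that the two agree when $|Y|\ge N$. If $|W|\ge200N$, Chebyshev's inequality gives $\bP(|Y|<N\mid W)\le0.01$. The event in \eqref{eq:ball} therefore has probability at least $\frac23-0.03$ in both experiments. By (iv) and (ii), $\bP_0(U\ge\rho_1)\ge\frac23-0.1$. By (iii), $\bP_0(U\le A\rho_0)\ge\frac23-0.08$. These two events must intersect.
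\end{proof}

\begin{Proposition}\label{prop:moments}
There is an absolute $c_0\in(0,\frac12)$ with the following property. If a real $s\ge2$ and an integer $k\ge0$ satisfy $s(k+1)\mu\le c_0$ and $sM2^{-k}\le c_0$, then
\[
A\gtrsim\frac{\log s}{\eta+sk\mu\log\bigl(e+1/(k\mu)\bigr)}.
\]
The second term of the denominator is read as $0$ when $k=0$.
\end{Proposition}
\begin{proof}
Let $a=400\mu$ and take $\pi_0,\pi_1$ from Lemma~\ref{lem:priors}, where $\varepsilon\le400c_0$. Under $\bP_b$, let $V_1,\dots,V_p$ be i.i.d.\ with law $\pi_b$. Set
\[
W=V\quad\text{if }\lambda p\ge N,\qquad W=V+800N\ve_1\quad\text{if }\lambda p<N.
\]
Since $p\mu\ge1$, we have $s/p\le s\mu\le c_0$. We check the four conditions of Lemma~\ref{lem:reduction} for small $c_0$.

\emph{Conditions (i) and (ii).} The mean of $|V|$ is $pa(1+O(c_0))$ and its variance is $O(c_0pa)$. So the event $\mathcal E=\{pa/2\le|V|\le2pa\}$ has probability $1-O(c_0)$. On $\mathcal E$ we have $200N\le|W|\le1600N$. The two laws of $Y$ are within distance $psa^22^{-k}=O(c_0)$, since adding an independent Poisson variable to $Y_1$ cannot increase the distance.

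\emph{Condition (iii).} We claim that, on $\mathcal E$,
\begin{equation}\label{eq:null}
NR(\bbeta)\lesssim p\mu\eta+\sum_jD(V_j,a).
\end{equation}
If $\lambda p\ge N$, this follows from Lemma~\ref{lem:form}(b) and the identity
\[
\sum_jD(V_j,a)=|V|\KL(\bbeta\|\vu)+D(|V|,pa).
\]
If $\lambda p<N$, we use Lemma~\ref{lem:form}(a). For $j\ge2$ we have $\theta_j\le V_j$, so $\min\{\theta_j,1\}+D(\theta_j,\lambda)\lesssim a+D(V_j,a)$. Also $\beta_1\ge\frac12$ and $1/\lambda\le p\le e^N$, so the first coordinate contributes $\lesssim1+2^{-N}N\log(1+Np)\lesssim1\le\lambda p$. This proves \eqref{eq:null}. By Markov's inequality and Lemma~\ref{lem:priors}(3), condition (iii) holds with
\[
\rho_0\asymp\frac{p\mu}N\Bigl(\eta+sk\mu\log\bigl(e+1/(k\mu)\bigr)\Bigr).
\]

\emph{Condition (iv).} Let $I=\{j\ge2:Y_j=0\}$. Since $\bE Y_j=O(c_0)$ for $j\ge2$, Markov's inequality gives $|I|\ge p/2$ with probability $1-O(c_0)$. Condition on such a $Y$ and on $\vq$. The $V_j$ remain independent. For $j\in I$, the value $0$ has conditional probability at least $\frac13$, and the value $sa$ has conditional probability at least $e^{-sa}\pi_1(\{sa\})\ge\frac1{2s}$.

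Put $a'=a/1600$, $I_+=\{j\in I:Nq_j>\sqrt s\,a'\}$ and $I_-=I\setminus I_+$. One of these two sets has at least $p/4$ elements. By Chebyshev's inequality and $s/p\le c_0$, one of the following holds with conditional probability $1-O(c_0)$.
\begin{itemize}
\item At least $p/24$ indices of $I_+$ have $V_j=0$. For each, $D(\theta_j,Nq_j)=Nq_j\ge\sqrt s\,a'\ge a'\log s$.
\item At least $p/(16s)$ indices of $I_-$ have $V_j=sa$. On $\mathcal E$, each has $\theta_j\ge sa'$, and so $D(\theta_j,Nq_j)\ge D(sa',\sqrt s\,a')\gtrsim as\log s$.
\end{itemize}
In both cases $N\KL(\bbeta\|\vq)\gtrsim pa\log s$ on $\mathcal E$. Thus (iv) holds with $\rho_1\asymp(p\mu/N)\log s$.
\end{proof}

\begin{Proposition}\label{prop:detection}
If $\lambda p\ge N$, then $A\gtrsim\eta^{-1}\log(1+\sqrt p/N)$.
\end{Proposition}
\begin{proof}
Here $\mu=\tau$ and $\sqrt p/N=M^{-1/2}$. If $M\le c_0/2$, apply Proposition~\ref{prop:moments} with $k=0$ and $s=c_0/M$, noting that $s\mu=c_0/N$.

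Now let $M>c_0/2$. It suffices to prove $A\gtrsim1/(\eta\sqrt M)$. As $A\ge1$, we may assume that $\eta\sqrt M$ is smaller than any given absolute constant. Since $\eta\sqrt M\ge\tau\sqrt M=M/\sqrt p$, both $\tau$ and $1/p$ are then as small as we wish.

Let $a=400\tau$ and $\xi^2=c_1/\sqrt M$, where the absolute constant $c_1$ is small enough that $\xi\le\frac12$. Under $\bP_0$ let $W_j=a$. Under $\bP_1$ let $W_j=a(1\pm\xi)$ with independent fair signs. Condition (i) always holds, and (iii) holds with $\rho_0\asymp\eta$. The $\chi^2$ divergence between the laws of $Y$ is
\[
\cosh(a\xi^2)^p-1\le e^{pa^2\xi^4/2}-1=e^{80000c_1^2}-1,
\]
which gives (ii) for small $c_1$.

Under $\bP_1$, with probability at least $1-16/p$, we have $\bigl||W|/(pa)-1\bigr|\le\xi/4$. In that case each $\beta_j-1/p$ has the $j$th sign and modulus at least $\xi/(2p)$. With probability $1-O(\tau)$, at least $p/2$ counts are zero. Given $Y$, the signs are independent, and at a zero count each sign has probability at least $\frac13$. Hence, with conditional probability $1-O(1/p)$, at least $p/12$ indices have either sign $+$ and $q_j\le1/p$, or sign $-$ and $q_j>1/p$. On these events $\|\bbeta-\vq\|_1\ge\xi/24$. Pinsker's inequality gives (iv) with $\rho_1\asymp\xi^2$.
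\end{proof}

\paragraph{End of the proof of Theorem~\ref{thm:ball}.}
We show that
\begin{equation}\label{eq:kappa}
A\gtrsim\eta^{-1}\log(1+\kappa\eta).
\end{equation}
The right side is at most $\kappa\le1+K$, so we may assume that $K$ exceeds a large absolute constant. Take
\[
s=2+\sqrt{\kappa\eta},\qquad k=\bigl\lceil\log_2\bigl(s(1+M)/c_0\bigr)\bigr\rceil.
\]
Then $sM2^{-k}\le c_0$ and $1/K\le k\mu\lesssim(\log s)/K$. In particular $s(k+1)\mu\lesssim K^{-1/2}\log K$, so Proposition~\ref{prop:moments} applies. Its denominator is $\lesssim\eta+s^2/\kappa\lesssim\eta+1/\kappa$. Therefore
\[
A\gtrsim\frac1\eta\cdot\frac{\kappa\eta}{1+\kappa\eta}\log(2+\sqrt{\kappa\eta})\asymp\frac1\eta\log(1+\kappa\eta).
\]
If $1\le\lambda p<N$, then $\eta=1$ and $\log(1+\kappa)\asymp\log(e+K)\asymp\Gamma$. If $\lambda p\ge N$, we add \eqref{eq:kappa} to the bound of Proposition~\ref{prop:detection}. \qed

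\subsection{The lower bound in Theorem~\ref{thm:main}}
Suppose that \eqref{eq:goal} holds with $\delta\le\frac14$. By Markov's inequality, $\KL(\bbeta\|\widehat\bbeta)\le12R(\bbeta)$ with probability at least $\frac{11}{12}$. So \eqref{eq:ball} holds for $\widehat\bbeta$, $U=12\widehat R$ and the factor $12A$. This settles the case $\lambda p\ge1$.

If $\lambda p<1$, compare $\ve_1$ with $\bbeta'=(1-\frac1{4N},\frac1{4N},0,\dots,0)$. Lemma~\ref{lem:form}(a) gives $NR(\ve_1)\asymp\lambda p$. The term $v_2$ in \eqref{eq:shang} gives $NR(\bbeta')\gtrsim\Lambda\ge\log(e+K)$. The two sample laws are within total variation distance $\frac14$. Under $\ve_1$, the events $\{\widehat R\le AR(\ve_1)\}$ and $\{\widehat R\ge R(\bbeta')\}$ thus have probabilities at least $\frac34$ and $\frac12$. They intersect, so $A\ge R(\bbeta')/R(\ve_1)\gtrsim\Gamma$. \qed

\subsection{The upper bound in Theorem~\ref{thm:main}}
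In this subsection, constants may depend on $\delta$, and $C$ denotes a sufficiently large such constant.

\paragraph{Poisson sampling.}
The factors $(1-\beta_j)^N$ in $G$ are sensitive to the sample size, so we discard only $O(\sqrt N)$ observations. Let $C_0=4/\delta$ and $\gamma=(1+C_0/\sqrt N)^{-1}\asymp1$, and draw $N'\sim\Poi(\gamma N)$. Chebyshev's inequality gives $\bP(N'>N)\le1/(\gamma C_0^2)\le\delta/2$. Let $Y_j$ count symbol $j$ among the first $N'$ terms of an infinite i.i.d.\ extension of the sample. The $Y_j$ are independent, with
\[
Y_j\sim\Poi(x_j),\qquad x_j=\gamma\theta_j,
\]
and they are observable when $N'\le N$. It suffices to construct $\widehat R$ from $Y$ with failure probability $\delta/2$.

Put $\nu=\gamma\mu$ and $G'=\sum_je^{-x_j}D(x_j,\nu)$. We claim that
\begin{equation}\label{eq:G}
G\lesssim G'\lesssim G+\Lambda.
\end{equation}
The first inequality follows from $(1-\beta_j)^N\le e^{-x_j}$ and $D(x_j,\nu)=\gamma D(\theta_j,\mu)$. If $\theta_j\le\sqrt N/2$, then $\theta_j-x_j\le C_0/2$ and $(1-\beta_j)^N\ge e^{-\theta_j-\theta_j^2/N}\gtrsim e^{-x_j}$. There are at most $2\sqrt N$ other indices. Each contributes $\lesssim\Lambda e^{-x_j/2}\le\Lambda e^{-\gamma\sqrt N/4}$ to $G'$. This proves \eqref{eq:G}.

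\paragraph{An estimable substitute for $G'$.}
Let $T=\min\{1/\mu,\ 1+\frac1{120}\log(1+M)\}$. Then
\begin{equation}\label{eq:T}
T\ge1,\qquad\frac1{T\mu}\asymp1+K,\qquad T^2e^{50T}\lesssim\sqrt{1+M},\qquad\Lambda\lesssim\psi_\nu(1/T)\asymp\frac1{\mu\kappa}\lesssim T\Lambda.
\end{equation}
Take $h$ and $\widehat h$ from Lemma~\ref{lem:h}. Since $\nu\le1/T\le1$,
\begin{equation}\label{eq:h}
h(x)\lesssim e^{-x}D(x,\nu)\ \text{ for all }x,\qquad
h(x)\asymp\begin{cases}e^{-x}D(x,\nu),&x\ge1/T,\\ (x-\nu)^2/(\nu\kappa),&x\le1/T.\end{cases}
\end{equation}
We apply the second moment bound of Lemma~\ref{lem:h} separately for $x_j\le2\nu$ and $x_j>2\nu$. In the latter case we use $20(T^2x)^{1/3}\le x/2+50T$, which follows from the arithmetic-geometric mean inequality. With \eqref{eq:T}, this gives
\begin{equation}\label{eq:var}
\sum_j\Var\widehat h(Y_j)\lesssim\sigma^2+\Lambda^2\sqrt{1+M}\sum_{j:\,x_j>2\nu}\min\{x_j^2,1\},\qquad\sigma:=\frac{\sqrt p}\kappa e^{13(T^2\mu)^{1/3}}.
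\end{equation}
As $\sqrt p=\sqrt M/\mu$ and $(T^2\mu)^{1/3}\le T$, \eqref{eq:T} also yields
\begin{equation}\label{eq:sigma}
\Lambda\sqrt M\lesssim\frac{\sqrt p}\kappa\le\sigma\lesssim\Lambda\sqrt{M(1+M)}.
\end{equation}

We will use the following consequence of Chebyshev's inequality. Suppose that $\bE Z=H\ge0$ and $\Var Z\lesssim S^2+BH$, where $S,B\ge0$ are known. With probability at least $1-\delta/2$ we have $|Z-H|\le H/2+C(S+B)$. On this event, the statistic $Z^+=2\max\{Z,0\}+2C(S+B)$ satisfies
\begin{equation}\label{eq:cheb}
H\le Z^+\lesssim H+S+B.
\end{equation}

\paragraph{The case $\lambda p<N$.}
Let $Z_0=\sum_j\one_{\{Y_j\ge1\}}$. Its mean is $H_0\asymp\sum_j\min\{\theta_j,1\}$, and $\Var Z_0\le H_0$. Lemma~\ref{lem:form}(a) and \eqref{eq:G} give
\begin{equation}\label{eq:light}
\lambda p\lesssim NR\lesssim\lambda p+H_0+G',\qquad H_0\lesssim NR+1,\qquad G'\lesssim NR+\Lambda.
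\end{equation}
Also $G'\lesssim\lambda p+\Lambda H_0$, because $e^{-x}D(x,\nu)\lesssim\nu+\Lambda\min\{x,1\}$. Apply \eqref{eq:cheb} to $Z_0$ with $S=0$ and $B=1$. With probability at least $1-\delta/2$, the statistic
\begin{equation}\label{eq:simple}
\widehat R=C\Lambda(\lambda p+Z_0^+)/N
\end{equation}
satisfies $R\le\widehat R\lesssim\Lambda(1+\frac1{\lambda p})R$. If $M<1$, then $\Lambda\asymp\log(e+K)$ and we are done.

If $M\ge1$, then $\lambda p=M/\lambda\gtrsim M\Lambda^2$. Let $Z=Z_0+\sum_j\widehat h(Y_j)$ and $H=\bE Z$. By \eqref{eq:var}, we may apply \eqref{eq:cheb} with $S=\sigma$ and $B=\Lambda^2\sqrt{1+M}$. By \eqref{eq:sigma}, $S+B\lesssim\lambda p$. For $x\le1/T$ we have $D(x,\nu)\lesssim(x+\nu)\log(e+K)$. Together with \eqref{eq:h} and \eqref{eq:light}, this shows that
\[
\lambda p+H\lesssim NR\lesssim(\lambda p+H)\log(e+K).
\]
So $\widehat R=C(\lambda p+Z^+)\log(e+K)/N$ has the required property.

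\paragraph{The case $\lambda p\ge N$.}
Now $\mu=\tau$, $M=N\tau$, $N\eta=M/\lambda$ and $R\gtrsim\eta$. If $p>N^3$, then Lemma~\ref{lem:form}(b) gives $R\lesssim\log p\lesssim\eta\Gamma$, and the constant $\widehat R=C\log p$ works. Assume from now on that $p\le N^3$.

For $Y\sim\Poi(x)$, the function $\widehat g(y)=y\one_{\{y\ge2\}}-2\nu\one_{\{y\ge1\}}+\nu^2/(y+1)$ satisfies
\[
g(x):=\bE\widehat g(Y)=(x-\nu)^2\,\frac{1-e^{-x}}x\asymp\frac{(x-\nu)^2}{x+1},\qquad\Var\widehat g(Y)\lesssim\nu^2+\min\{x^2,x\}\lesssim\nu^2+g(x).
\]
Let $Z=\sum_j\bigl(\ell\,\widehat g(Y_j)+\widehat h(Y_j)\bigr)$ and $H=\bE Z$. By \eqref{eq:var}, \eqref{eq:sigma} and $1\le\ell\le\Lambda$,
\[
\Var Z\lesssim\sigma^2+BH,\qquad B:=\frac{\Lambda^2}\ell\sqrt{1+M}\ge\Lambda.
\]
Define $\Psi(z)=z+N\log(1+\kappa z/N)$. This function is increasing and concave with $\Psi(0)=0$. Hence it is subadditive, and $\Psi(z)/z$ is nonincreasing.

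Let $J=\{j:x_j\le1/T\}$ and $w=\sum_{j\in J}|x_j-\nu|\le2N$. Jensen's inequality with weights $|x_j-\nu|/w$, followed by \eqref{eq:h}, gives
\[
\sum_{j\in J}D(x_j,\nu)\lesssim w\log\Bigl(1+\frac1w\sum_{j\in J}\frac{(x_j-\nu)^2}\nu\Bigr)\lesssim N\log\Bigl(1+\frac{\kappa H}N\Bigr).
\]
Here we used that $w\mapsto w\log(1+c/w)$ is nondecreasing; the case $w=0$ is trivial. By Lemma~\ref{lem:form}(b), \eqref{eq:G} and \eqref{eq:h},
\[
NR\lesssim N\eta+\Psi(H)\qquad\text{and}\qquad H\lesssim NR+\Lambda.
\]
Set $\widehat R=C\bigl(\eta+\Psi(Z^+)/N\bigr)$. On the event \eqref{eq:cheb}, with $S=\sigma$, we obtain
\[
NR\le N\widehat R\lesssim\Psi(NR)+\Psi(\sigma+B).
\]
Since $R\gtrsim\eta$ and $\Psi(N\eta)\lesssim N\eta\Gamma$, we have $\Psi(NR)\lesssim\Gamma NR$. It remains to prove
\begin{equation}\label{eq:last}
\Psi(\sigma+B)\lesssim N\eta\Gamma=N\log(1+\kappa\eta+M^{-1/2}).
\end{equation}
First note that $\Lambda^2/\ell\lesssim\Lambda+1/\lambda$. This is clear if $\lambda<\Lambda^{-2}$, and otherwise $\ell\ge\log(e+1/(\tau\Lambda^2))\gtrsim\Lambda$.
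\begin{enumerate}
\item Let $M\ge1$. By \eqref{eq:sigma}, $B\lesssim\sqrt M(\Lambda+1/\lambda)\lesssim\sqrt p/\kappa+N\eta$. If $T^2\tau\le1$, then $\sigma\lesssim\sqrt p/\kappa$. Otherwise $\sqrt p<T^2\sqrt M$, so $\sigma\le T^2e^{13T}\sqrt M\lesssim M\le N\eta$. In both cases $\Psi(\sigma+B)\lesssim\Psi(N\eta)+\sqrt p$. This gives \eqref{eq:last}, because $\sqrt p\le N$.
\item Let $M<1$. Then $T\asymp1$, so $\kappa\asymp1/(\tau\Lambda)$ and $\kappa\eta\asymp1/(\lambda\Lambda)$. We have $\sigma\lesssim\Lambda\le B$, and $B\lesssim\Lambda^2\lesssim N$ because $p\le N^3$. Moreover,
\[
\frac{\kappa B}N\lesssim\frac{\Lambda+1/\lambda}{\Lambda M}\asymp\frac{1+\kappa\eta}M.
\]
Thus $\Psi(\sigma+B)\lesssim N\log\bigl(e(1+\kappa\eta)/M\bigr)$, which gives \eqref{eq:last}. \qed
\end{enumerate}

\section{Calculations for the examples}\label{app:examples}
\paragraph{Proof of Corollary~\ref{cor:threshold}.}
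By concavity, $\eta^{-1}\log(1+\kappa\eta)\ge\log(1+\kappa)$. So in both regimes a bounded $\Gamma$ forces a bounded $K$. Since $M\le p$, this forces $\mu\log p$ to be bounded below. Conversely, let $\mu\ge c/\log p$. Then $M\ge c^2p/\log^2p$, so $K\lesssim_c1$. If $\lambda p<N$, then also $1/(\lambda p)\lesssim_c1$. If $\lambda p\ge N$, then $\Gamma\le\kappa+\lambda/(\mu^2\sqrt p)\lesssim_c1$. \qed

\paragraph{Proof of Corollary~\ref{cor:laplace}.}
For $\iota\le1$ we have $\mu\ge\frac12$, so $\Gamma\lesssim1$. For $\iota>1$ and large $N$, we have $\lambda p\ge N$, $\eta\asymp N^{1-\iota}$ and $\kappa\eta\lesssim1$. If $\iota<2$, then $\kappa\asymp_\iota N^{\iota-1}/\log^2N$ and $\kappa\eta$ dominates $\sqrt p/N$, so $\Gamma\asymp\kappa$. If $\iota\ge2$, then $\Gamma\asymp\eta^{-1}\log(1+\sqrt p/N)$. \qed

\medskip
For the comparison following Corollary~\ref{cor:laplace}, Lemma~\ref{lem:form}(b) gives $\inf R\asymp\eta$, attained up to constants at $\vu$. It also gives $\ell\lesssim R(\ve_1)\le\sup R\lesssim\log p$, and $\ell\asymp_\iota\log N$.

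In the Zipf example, $\lambda p=N^{1/\alpha}<N$ and $\log(e+K)\asymp_{\alpha,\iota}\Lambda\asymp_{\alpha,\iota}\log N$. Moreover $H_0\lesssim\sum_j\min\{Nj^{-\alpha},1\}\lesssim_\alpha N^{1/\alpha}$, which gives the stated order of \eqref{eq:simple} on the event \eqref{eq:cheb}.

\section{Auxiliary lemmas}\label{app:aux}
\begin{Lemma}\label{lem:elem}
Let $a\ge0$ and $b>0$. The function $\psi_b$ is decreasing, $\psi_b(2x)\ge\psi_b(x)/2$, and
\begin{gather*}
D(a,b)\asymp\frac{(a-b)^2}{a+b}\log\Bigl(e+\frac ab\Bigr)\asymp(a-b)^2\psi_b(a+b)\asymp|a-b|\log\Bigl(1+\frac{|a-b|}b\Bigr),\\
b+D(a,b)\asymp b+a\log(1+a/b)\gtrsim a.
\end{gather*}
\end{Lemma}
\begin{proof}
The first two claims hold because $x\mapsto\log(e+x/b)$ is positive, increasing and concave. For the equivalences, homogeneity lets us take $b=1$. Each ratio is then continuous and positive on $[0,\infty)\setminus\{1\}$, with finite positive limits at $1$ and at $\infty$. The last inequality follows by considering $a\le b$ and $a>b$.
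\end{proof}

\begin{Lemma}\label{lem:priors}
Let $a>0$, $s\ge2$, and let $k\ge0$ be an integer. Suppose that $\varepsilon=s(k+1)a$ is below a small absolute constant. Then there are probability measures $\pi_0,\pi_1$ on $[0,\infty)$ such that:
\begin{enumerate}
\item[(1)] both have mean $a(1+O(\varepsilon))$ and second moment $O(\varepsilon a)$;
\item[(2)] $\pi_1(\{0\})\ge\frac13$ and $\pi_1(\{sa\})\ge\frac3{4s}$;
\item[(3)] $\int D(z,a)\,\pi_0(\mathrm dz)\lesssim ska^2\log(e+1/(ka))$, read as $0$ when $k=0$;
\item[(4)] the two mixtures $\int\Poi(z)\,\pi_b(\mathrm dz)$ are within total variation distance $sa^22^{-k}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $z_i=i^2/(4k)$ for $1\le i\le k$. Put
\[
Q(z)=\prod_{i=1}^k\Bigl(1-\frac z{z_i}\Bigr),\qquad\omega(z)=z(z-a)(z-sa)Q(z).
\]
For small $\varepsilon$ we have $sa\le z_i/2$ for all $i$, and $1-7\varepsilon\le Q(sa)\le Q(a)\le1$. Let $\zeta$ be the signed measure with mass $(s-1)a^2/\omega'(z)$ at each root $z$ of $\omega$. Then
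\[
\zeta(\{0\})=1-\frac1s,\qquad\zeta(\{a\})=-\frac1{Q(a)},\qquad\zeta(\{sa\})=\frac1{sQ(sa)},\qquad|\zeta(\{z_i\})|\le\frac{8sa^2}{z_i^2}.
\]
The last bound uses
\[
|z_iQ'(z_i)|=\prod_{l\ne i}\Bigl|1-\frac{i^2}{l^2}\Bigr|=\frac{(k+i)!\,(k-i)!}{2(k!)^2}\ge\frac12.
\]
So the atoms $z_i$ contribute $O(\varepsilon^2)$, $O(\varepsilon a)$ and $O(\varepsilon a)$ to the moments of $|\zeta|$ of orders $0$, $1$ and $2$.

For smooth $f$, the integral $\int f\,\mathrm d\zeta$ is a multiple of the divided difference of $f$ at the $k+3$ roots. By the Hermite-Genocchi formula,
\begin{equation}\label{eq:HG}
\int f\,\mathrm d\zeta=(-1)^k(s-1)a^2\,\frac{\prod_iz_i}{(k+2)!}\,\bE f^{(k+2)}(\Xi),
\end{equation}
where $\Xi\ge0$ is a random variable whose law does not depend on $f$. Taking $f=1$ and $f(z)=z$ shows that the positive and negative parts $\zeta^\pm$ have the same mass $m$ and the same first moment. Computing these for $\zeta^-$ gives $1\le m\le1+O(\varepsilon)$ and first moment $a(1+O(\varepsilon))$.

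Set $\pi_0=\zeta^-/m$ and $\pi_1=\zeta^+/m$. Claims (1) and (2) follow. Since $D(a,a)=0$, the integral in (3) is at most $\sum_i8sa^2z_i^{-1}\log(z_i/a)$, which gives (3).

For (4), the functions $f_y(z)=e^{-z}z^y/y!$ satisfy $f_y'=f_{y-1}-f_y$, with $f_{-1}=0$. Hence $\sum_y|f_y^{(k+2)}|\le2^{k+2}$ on $[0,\infty)$. By \eqref{eq:HG} and $\prod_iz_i\le4^{-k}k!$, the distance is at most
\[
\frac12\,sa^2\,\frac{4^{-k}k!}{(k+2)!}\,2^{k+2}\le sa^22^{-k}.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:h}
Let $T\ge1$ and $0<\nu\le1/T$. There is a function $\widehat h$ on the nonnegative integers such that, for every $x\ge0$ and $Y\sim\Poi(x)$,
\[
h(x):=\bE\widehat h(Y)\asymp e^{-x}(x-\nu)^2\psi_\nu(x+1/T),\qquad
\bE\widehat h(Y)^2\lesssim\psi_\nu(1/T)^2(x+\nu)^2e^{-x+20(T^2x)^{1/3}}.
\]
\end{Lemma}
\begin{proof}
Let $\phi(z)=(\sin\sqrt z/\sqrt z)^4$, an entire function, and set
\[
F(x)=\int_0^T\phi(tx)\log\Bigl(e+\frac1{t\nu}\Bigr)\,\mathrm dt.
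\]
Put $t_0=1/(x+1/T)\le T$. For $t\le t_0$ we have $\phi(tx)\ge\sin^41\ge\frac12$. For all $0<t\le T$,
\[
0\le\phi(tx)\lesssim(1+tx)^{-2}\le\min\{1,(t_0/t)^2\},\qquad
\log\Bigl(e+\frac1{t\nu}\Bigr)\le\log\Bigl(e+\frac1{t_0\nu}\Bigr)+\log_+\frac{t_0}t.
\]
Integrating gives $F(x)\asymp t_0\log(e+1/(t_0\nu))=\psi_\nu(x+1/T)$.

The Taylor coefficients of $(\sin z/z)^4$ are dominated in modulus by those of $\cosh^4z$, hence by those of $\cosh4z$. So $F(x)=\sum_nc_nx^n$ with $|c_n|\le F(0)(16T)^n/(2n)!$. Write $(x-\nu)^2F(x)=\sum_yb_yx^y$ and define $\widehat h(y)=y!\,b_y$. Then $\bE\widehat h(Y)=e^{-x}(x-\nu)^2F(x)$, which proves the first claim.

Since $\nu T\le1$,
\[
|b_0|=\nu^2F(0),\qquad|b_1|\le10\nu F(0),\qquad|b_{i+2}|\le289\,F(0)\frac{(16T)^i}{(2i)!}\quad(i\ge0).
\]
Using $(2i)!\ge2^i(i!)^2$ and $(i+2)!\le2\cdot4^ii!$, we obtain
\[
\bE\widehat h(Y)^2=e^{-x}\sum_yy!\,b_y^2x^y\lesssim F(0)^2e^{-x}\Bigl(\nu^4+\nu^2x+x^2\sum_{i\ge0}\frac{(256T^2x)^i}{(i!)^3}\Bigr).
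\]
The second claim follows from $\sum_iz^i/(i!)^3\le e^{3z^{1/3}}$ and $3\cdot256^{1/3}<20$.
\end{proof}

\end{document}
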